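# How Much of the Full Gradient Can Friendly SAM Remove? A Worst-Case Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly Sharpness-Aware Minimization (F-SAM) subtracts $\sigma$ times a moving average of the gradients, with memory $\lambda$, before normalizing its perturbation. Its authors use $\sigma=1$ and prove convergence for a vanishing radius. We ask how much can be subtracted at a fixed radius $\rho$, with plain SGD as the base optimizer and a learning rate of order $1/\sqrt T$. The answer depends on the effective fraction $s=\sigma\lambda/(1-\sigma+\sigma\lambda)$. On least-squares problems that can be fitted exactly and have average batch smoothness $\beta$, the limiting average loss is at most $\frac12\beta\rho^2(2s-1)_+^2$. This is the exact worst case for cyclic batches, for random batches with the long memory prescribed by the original analysis, and for random batches with $\sigma=1$ and any fixed memory. In these cases, whenever $s>1/2$, we also construct a smooth two-parameter model with unbounded curvature on which F-SAM drives both sharpness and training loss to infinity. This happens at every small radius, from points arbitrarily close to a global minimizer, while the loss of SAM tends to zero. Finally, replacing the moving average by a running median removes the error floor on these least-squares problems.

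## 1. Introduction

Over-parameterized networks have many minimizers, and the optimizer decides which one is reached. Sharpness-Aware Minimization (SAM) [2] favors flat ones by evaluating each minibatch gradient after an ascent step of length $\rho$.

Li et al. [1] split the direction of this step into the full gradient and the batch-specific noise. Their experiments indicate that the noise helps generalization and the full gradient hurts it. They therefore propose F-SAM, which subtracts an exponential moving average (EMA) of past gradients before normalizing. They support it with a bound on the error of the EMA, an orthogonality lemma for $\sigma=1$, and a convergence theorem for the radius $\rho_t=\rho_0/\sqrt t$.

That convergence argument uses only the length of the perturbation, so it cannot distinguish F-SAM from SAM. The experiments keep the radius fixed and find that F-SAM tolerates large radii better than SAM. One might thus expect a fixed-radius guarantee for F-SAM at least as strong as that for SAM. We determine how far such a guarantee can go.

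First, we show that subtracting up to half of the gradient leaves the perturbation an ascent direction on aggregate, whatever the gradients are. Next, we show that one half cannot be increased. Beyond it, a few batches of high curvature can reverse the perturbation on all the others, and a common minimizer of all batches becomes repelling. The resulting displacement is only of order $\rho$, but it changes the motion along a valley of minimizers, and this change can accumulate without limit.

Our contributions are as follows. The sampling settings and assumptions are given in Sec. 3.

- For $s<1/2$ and random batches, F-SAM converges at a fixed radius on interpolating problems with a restricted secant inequality and bounded Lipschitz Hessians. The radius must be below an explicit bound, which is infinite for least squares (Theorem 1).
- On least-squares problems that can be fitted exactly, the worst-case error floor is $\frac12\beta\rho^2(2s-1)_+^2$. This holds for cyclic batches, and for random batches with long memory or with $\sigma=1$ (Theorem 2).
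- In the same cases, if $s>1/2$, there is a model with unbounded curvature on which, at small radii, the loss of F-SAM blows up and that of SAM vanishes. Seven batches suffice for $\sigma=1$ (Theorem 3).
- Centering at a running median has zero floor on the same least-squares class (Proposition 1).

These are worst-case statements about optimization. They do not dispute the test accuracies reported in [1].

## 2. Related Work

**Convergence of SAM.** Si and Yun [3] showed that stochastic SAM with a fixed radius has an error floor of order $\rho^2$ on several classes of smooth losses. Khanh et al. [4] and Oikonomou and Loizou [5] gave general analyses of normalized and unnormalized SAM. For full-batch descent on smooth convex realizable losses, Schliserman et al. [6] bounded the effect of arbitrary perturbations of length $\rho$ by $4\beta\rho^2$. Adly and Le [7] computed exact floors for deterministic variants at a constant learning rate. These are the closest results to ours. None of them quantifies the effect of subtracting the full gradient. Our floor persists as the learning rate vanishes, and it occurs on a class where SAM has no floor.

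**Understanding SAM and F-SAM.** Wen et al. [9] proved, under regularity conditions, that SAM with batch size one descends the Hessian trace along a manifold of minimizers. Our valleys have the form of their illustrative example, and our treatment of SAM is an elementary instance of that mechanism. Luo et al. [10] studied the regularizing effect of gradient noise in SAM. Xu et al. [11] showed that SGD can move to sharper minima under anisotropic noise. Deng and Pang [8] argued that F-SAM may admit a larger radius when the noise is small and symmetric. Our examples rely on skewed noise.

**Normalization and Medians.** Taking signs is known to bias a skewed stochastic gradient [12]. In F-SAM the same effect acts on the ascent step. The median recursion in Sec. 5 is a constant-step form of the one studied by Cardot et al. [13]. Our proofs also use block averaging and corrected Lyapunov functions, which are standard in stochastic approximation [14].

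## 3. Preliminaries

**F-SAM.** Let $L_1,\dots,L_N:\mathbb R^d\to\mathbb R$ be the losses of the possible minibatches, and let $L$ be their average. Given $\sigma\in[0,1]$, $\lambda\in(0,1)$ and batch indices $i_t$, Algorithm 1 of [1] sets $m_{-1}=0$ and iterates

$$
\begin{aligned}
g_t&=\nabla L_{i_t}(w_t), & m_t&=\lambda m_{t-1}+(1-\lambda)g_t,\\
u_t&=\operatorname{norm}(g_t-\sigma m_t), & w_{t+1}&=w_t-\gamma\nabla L_{i_t}(w_t+\rho u_t).
\end{aligned}\tag{1}
$$

Here $\operatorname{norm}(v)=v/\|v\|$, and $\operatorname{norm}(0)$ is the first coordinate vector. SAM is the case $\sigma=0$. Since $m_t$ contains $g_t$, we can write

$$
u_t=\operatorname{norm}(g_t-s\,m_{t-1}),\qquad s=\frac{\sigma\lambda}{1-\sigma+\sigma\lambda}\le\sigma.\tag{2}
$$

Thus $s\le1/2$ exactly when $\sigma\le1/(1+\lambda)$, and $s=1$ exactly when $\sigma=1$.

**Sampling.** In all limits, the problem and the radius are fixed, $T\to\infty$, and $\gamma=\gamma_0/\sqrt T$ as in Theorem 2 of [1]. We consider three settings.

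- **Setting I.** The batches are visited in the cyclic order $1,\dots,N$, and $\lambda$ is fixed.
- **Setting II.** The indices are i.i.d. uniform, and $\lambda=1-C\gamma^{2/3}$ for a constant $C>0$, as in Theorem 1 of [1]. In limit statements, $s$ then stands for its limit $\sigma$.
- **Setting III.** The indices are i.i.d. uniform, and $\lambda$ is fixed.

We call F-SAM *supercritical* in Setting I if $\sigma>1/(1+\lambda)$, in Setting II if $\sigma>1/2$, and in Setting III if $\sigma=1$.

**Assumptions.** The following are used in Theorem 1. They do not require convexity.

**Assumption 1 (Interpolation).** The set $\mathcal W$ of points where every $\nabla L_i$ vanishes is nonempty.

**Assumption 2 (Smoothness).** Each $\nabla^2L_i$ has operator norm at most $\Lambda$ and is $\kappa$-Lipschitz.

**Assumption 3 (Restricted secant inequality).** There is $\mu>0$ such that every $w$ has a nearest point $\bar w\in\mathcal W$ with $\langle\nabla L(w),w-\bar w\rangle\ge\mu\|w-\bar w\|^2$.

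A least-squares problem that can be fitted exactly has the form

$$
L_i(w)=\tfrac12(w-w^*)^\top H_i(w-w^*),\qquad H_i\succeq0.\tag{3}
$$

It satisfies all three assumptions with $\kappa=0$.

## 4. Worst-Case Analysis of F-SAM

### 4.1. Effect of Removing at Most Half

A single F-SAM perturbation may point downhill on its own batch. The next lemma limits the total effect of such steps.

**Lemma 1.** *For every sequence of vectors $g_t$ and every $T$,*

$$
\sum_{t<T}\langle g_t,u_t\rangle\ge(1-2s)\sum_{t<T}\|g_t\|.
$$

The lemma does not require the EMA to be accurate. It leads to the following guarantee.

**Theorem 1.** *Suppose Assumptions 1–3 hold, the indices are i.i.d. uniform, and $s<1/2$. If $\kappa\rho\le(1-2s)\mu$ and $\gamma\le\mu/(2\Lambda^2)$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|\le\frac1{1-2s}\left(\frac{\operatorname{dist}(w_0,\mathcal W)^2}{\gamma\rho T}+2\gamma\rho\Lambda^2\right).
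$$

Both proofs are in Appendix A1. Theorem 1 shows that, on these problems, the average gradient norm is $O(1/\sqrt T)$ without any decay of the radius.

### 4.2. Effect of Removing More Than Half

Define the worst-case error floor

$$
\Phi=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,L_{i_t}(w_t).
$$

The supremum is over all $N$, $d$, $w_0$ and all problems (3) with $\frac1N\sum_i\|H_i\|\le\beta$. With i.i.d. indices, the summand equals $\mathbb EL(w_t)$.

**Theorem 2.** *In all three settings and for every $\rho>0$,*

$$
\Phi\le\tfrac12\beta\rho^2(2s-1)_+^2 .
$$

*Equality holds for all parameters in Settings I and II. It holds in Setting III if $\sigma=1$ or $\sigma\le1/(1+\lambda)$. In Setting III, for every $\sigma$, we also have $\Phi\to\frac12\beta\rho^2(2\sigma-1)_+^2$ as $\lambda\to1$. The lower bounds use one-dimensional problems and hold from every $w_0\ne w^*$.*

The proof is in Appendix A3. The mechanism is visible for $L_i(x)=\frac12k_ix^2$ at $x>0$. Call a batch *low* if its curvature is below $s$ times the running average curvature, and *high* if it is above. Low batches are perturbed by $-\rho$ and high batches by $+\rho$. If the two groups contribute $A$ and $B$ to the mean curvature, the mean update is

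$$
-\gamma\,[A(x-\rho)+B(x+\rho)],\qquad\text{which vanishes at}\quad x=\rho\,\frac{A-B}{A+B}.\tag{4}
$$

The minimizer therefore repels once the low batches carry more than half of the curvature. We show that their share can be made arbitrarily close to $s$.

For example, take $n-1$ scalar inputs equal to $1$, one input equal to $2$, and zero targets. Draw a uniform batch of $b$ distinct examples at each step. For $\sigma=1$ and any fixed $\lambda$, the low share is $(n-b)/(n+3)$. With $n=50000$ and $b=128$, Lemma A2 shows that, after a transient and with probability tending to one, F-SAM stays at distance at least $0.994\rho$ from the solution.

Theorem 2 has three consequences for the analysis in [1].

- **The convergence theorem does not extend to a fixed radius.** Our hard instances keep all iterates and perturbed points in a bounded interval. Continuing the losses affinely outside it gives examples that satisfy all three assumptions of [1].
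- **A better estimate of the full gradient does not help.** The lower bound of Setting II also holds if $m_t$ is replaced by the exact gradient $\nabla L(w_t)$ (Appendix A2).
- **Orthogonality is lost in normalization.** Lemma 1 of [1] concerns the unnormalized direction. In the example above, the normalized direction opposes the full gradient on all but about a fraction $b/n$ of the steps.

For the values $\lambda=0.6$, $0.9$ and $0.95$ used in [1], the threshold $1/(1+\lambda)$ is about $0.625$, $0.526$ and $0.513$.

### 4.3. Effect on Sharpness

A loss of order $\rho^2$ might be an acceptable price for a flatter minimum. We now show that no such compensation is guaranteed. Consider the *valley*

$$
L_i(x,p)=\tfrac12h_i(p)x^2,\qquad S(p)=\frac1N\sum_ih_i(p),\tag{5}
$$

where $h_i:\mathbb R\to(0,\infty)$ is smooth. This is the squared loss, with zero targets, of an output weight $x$ applied to a learned feature $\sqrt{h_i(p)}$. Every point $(0,p)$ is a global minimizer. The Hessian of $L$ there is $\operatorname{diag}(S(p),0)$, so $S(p)$ is both its top eigenvalue and its trace.

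**Theorem 3.** *Fix a setting and parameters for which F-SAM is supercritical. There are a valley (5) and $\rho_0>0$ such that the following hold for every $0<\rho\le\rho_0$ and every start $(x_0,0)$ with $0<x_0\le\rho$.*

*(a) For F-SAM, $\max_{t\le T}S(p_t)$ and $\max_{t\le T}L(w_t)$ tend to infinity in probability.*

*(b) For SAM, with probability tending to one, $\max_{t\le T}S(p_t)\le2S(0)$ and $L(w_T)=O(1/T)$.*

*If $\sigma=1$, one can take $N=7$.*

The proof is in Appendix A4. The valley necessarily has unbounded curvature, but the climb is not caused by a large learning rate, since $\gamma\to0$.

Informally, while the two groups of batches stay fixed, $x$ rests at the point (4). The slow motion is then

$$
\dot p=-\rho^2\Big(\frac{2AB}{A+B}\Big)'\quad\text{for F-SAM},\qquad
\dot p=-\rho^2\Big(\frac{A+B}{2}\Big)'\quad\text{for SAM}.
$$

F-SAM thus descends a harmonic mean where SAM descends an arithmetic mean. The harmonic mean also changes when a batch switches groups, and this change produces no opposing drift. We let one batch switch back and forth at different values of $A/B$, so that each round trip multiplies the sharpness by a constant greater than one.

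## 5. A Median Perspective on Friendliness

Subtracting the mean centers the gradients but not their directions. Directions are centered by the geometric median, which suggests replacing the EMA in (1) by

$$
u_t=\operatorname{norm}(g_t-q_{t-1}),\qquad q_t=q_{t-1}+\alpha u_t,\qquad q_{-1}=0.\tag{6}
$$

This rule needs the same storage and number of gradients as F-SAM.

**Proposition 1.** *Use (6) with $\alpha=\sqrt\gamma$ and cyclic or i.i.d. uniform indices. Then $\Phi=0$ for every $\rho$. Moreover, on any problem where $L$ is $\beta$-smooth and all $\|\nabla L_i\|\le G$,*

$$
\Big|\frac1T\sum_{t<T}\langle\nabla L(w_t),u_t\rangle\Big|\le\frac{G(G+\alpha)}{\alpha}\Big(\frac1T+\beta\gamma\Big)=O(T^{-1/4}).
$$

The proof is in Appendix A5. Proposition 1 shows that a normalized perturbation can be asymptotically orthogonal to the full gradient on average, as intended in [1], without the floor of Theorem 2.

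## 6. Conclusion

On least-squares problems that can be fitted exactly, F-SAM has no error floor when its effective fraction is at most one half. In the supercritical cases, it has an exactly known worst-case floor and can climb a valley of minimizers without bound.

Some cases remain open. In Setting III we have not determined the exact floor for $1/(1+\lambda)<\sigma<1$. We do not prove that F-SAM controls sharpness for $0<s\le1/2$. We also do not treat base optimizers with momentum, and we make no claim about the test accuracy of rule (6).

# Supplementary Material

## A1. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By (2),

$$
\langle g_t,u_t\rangle=\|g_t-sm_{t-1}\|+s\langle m_{t-1},u_t\rangle\ge\|g_t\|-2s\|m_{t-1}\|.
$$

Since $\|m_{t-1}\|\le(1-\lambda)\sum_{j<t}\lambda^{t-1-j}\|g_j\|$, we have $\sum_{t<T}\|m_{t-1}\|\le\sum_{t<T}\|g_t\|$. Summing proves the claim. ∎

*Proof of Theorem 1.* Put $\tau=1-2s$, $x_t=w_t-\bar w_t$ and $r_t=\|x_t\|$. Let $P_0$ and $P_1$ be the averages of $\nabla^2L_{i_t}$ over the segments $[\bar w_t,w_t]$ and $[w_t,w_t+\rho u_t]$. Then

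$$
g_t=P_0x_t,\qquad \nabla L_{i_t}(w_t+\rho u_t)=g_t+\rho P_1u_t,\qquad \|P_1-P_0\|\le\tfrac\kappa2(r_t+\rho).
$$

In particular, $\langle P_1u_t,x_t\rangle\ge\langle g_t,u_t\rangle-\frac\kappa2(r_t+\rho)r_t$. Expanding $r_{t+1}^2\le\|w_{t+1}-\bar w_t\|^2$ gives

$$
r_{t+1}^2\le r_t^2-2\gamma\langle g_t,x_t\rangle-2\gamma\rho\langle g_t,u_t\rangle+\gamma\kappa\rho(r_t^2+\rho r_t)+2\gamma^2\Lambda^2(r_t^2+\rho^2).
$$

Assumption 3 yields $\mathbb E\langle g_t,x_t\rangle\ge\mu\mathbb Er_t^2$ and $\mu r_t\le\|\nabla L(w_t)\|$. The hypotheses give $\kappa\rho+2\gamma\Lambda^2\le2\mu$ and $\kappa\rho r_t\le\tau\|\nabla L(w_t)\|$. Hence

$$
\mathbb Er_{t+1}^2\le\mathbb Er_t^2-2\gamma\rho\,\mathbb E\langle g_t,u_t\rangle+\gamma\rho\tau\,\mathbb E\|\nabla L(w_t)\|+2\gamma^2\Lambda^2\rho^2 .
$$

Sum over $t$, and apply Lemma 1 and $\mathbb E\|g_t\|\ge\mathbb E\|\nabla L(w_t)\|$. This gives

$$
\gamma\rho\tau\sum_{t<T}\mathbb E\|\nabla L(w_t)\|\le r_0^2+2\gamma^2\Lambda^2\rho^2T,
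$$

which is the claimed bound. ∎

## A2. Averaging Tools

Let $\mathbf 1_j$ be the $j$-th coordinate vector of $\mathbb R^N$. The weights that the EMA assigns to the batches are

$$
e_t=\lambda e_{t-1}+(1-\lambda)\mathbf 1_{i_t},\qquad e_{-1}=0.
$$

We define a law $\nu$ for a pair $(i,e)$, with $i$ uniform, as follows.

- In Setting I, $e$ is row $i$ of the circulant matrix $W$ given by $(Wk)_i=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}k_{i-j}$, with indices modulo $N$.
- In Setting II, $e$ is row $i$ of the matrix $W$ whose entries all equal $1/N$.
- In Setting III, $e=(1-\lambda)\sum_{j\ge0}\lambda^j\mathbf 1_{I_j}$, where the $I_j$ are i.i.d. uniform and independent of $i$.

In each case, the entries of $e$ are almost surely positive and sum to one, and $\mathbb E_\nu e$ is the uniform vector.

Divide time into *blocks* of $K=\lceil\gamma^{-3/4}\rceil$ steps. Then $\gamma K$, $\lambda^K$ and $\gamma/(1-\lambda)$ all tend to zero. We write $\operatorname{avg}$ for the average over a block.

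**Lemma A1.** *Let $f(i,e,p)$ be continuous for $e\in[0,1]^N$ and $p$ in a compact interval. On an event of probability tending to one,*

$$
\operatorname{avg}f(i_t,e_{t-1},p)=\mathbb E_\nu f(i,e,p)+o(1),
$$

*uniformly in $p$ and over all blocks, except the first, that start by time $T$.*

*Proof.* By uniform continuity and uniform approximation, it suffices to treat one Lipschitz function that does not depend on $p$. In Setting I, $e_{t-1}$ is within $O(\lambda^t)$ of row $i_t$ of $W$, and the claim follows.

For the other settings we use McDiarmid's inequality. It states that a function of independent variables, which changes by at most $d_j$ when variable $j$ changes, deviates from its mean by $\eta$ or more with probability at most $2\exp(-2\eta^2/\sum_jd_j^2)$.

In Setting II, each coordinate of $e_{t-1}$ has mean $(1-\lambda^t)/N$ and $\sum d_j^2\le1-\lambda$. The frequency of each index in a block has mean $1/N$ and $\sum d_j^2=1/K$.

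In Setting III, the block average has mean $\mathbb E_\nu f+O(\lambda^K)$. Changing an index inside the block changes it by $O(1/K)$. Changing an index $r$ steps before the block changes it by $O(\lambda^r/K)$. Thus $\sum d_j^2=O(1/K)$.

In both settings, a union bound over $O(T)=O(\gamma^{-2})$ events finishes the proof. ∎

We work on such events below, always for finitely many functions $f$.

**Dynamics in a valley.** Put $z_t=x_t/\rho$ and $u_t=(u_t^x,u_t^p)$. The update for (5) is exactly

$$
\begin{aligned}
z_{t+1}&=z_t-\gamma\,h_{i_t}(p_t+\rho u_t^p)\,(z_t+u_t^x),\\
p_{t+1}&=p_t-\tfrac12\gamma\rho^2\,h'_{i_t}(p_t+\rho u_t^p)\,(z_t+u_t^x)^2 .
\end{aligned}\tag{7}
$$

Suppose $p_t$ has so far stayed in a fixed compact interval. For small $\gamma$, $z_{t+1}$ is a convex combination of $z_t$ and $-u^x_t$, so $|z_t|\le\max(1,|z_0|)$. Each step therefore has length $O(\gamma)$, and each block, including the first, moves the iterate by $o(1)$. It also follows that

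$$
m_{t-1}=\sum_je_{t-1,j}\nabla L_j(w_t)+O\big(\gamma/(1-\lambda)\big).
$$

Consequently, throughout a block that starts at $(z,p)$,

$$
g_t-sm_{t-1}=\rho z\,\big(D_t(p),\ \tfrac12\rho zD_t'(p)\big)+o(1),\qquad D_t=h_{i_t}-s\langle e_{t-1},h\rangle .\tag{8}
$$

Scalar least squares is the case where every $h_i$ is constant.

If $m_t$ is replaced by $\nabla L(w_t)$ in (1), then (8) holds with $s=\sigma$ and uniform $e_{t-1}$. The lower bounds for Setting II therefore apply unchanged to that variant.

**Low and high batches.** For a positive vector $k\in\mathbb R^N$ with mean $\bar k$, define

$$
\Delta=k_i-s\langle e,k\rangle,\qquad A=\mathbb E_\nu[k_i;\Delta<0],\qquad B=\mathbb E_\nu[k_i;\Delta>0],\qquad a(k)=A/\bar k .
$$

Here $\mathbb E[X;E]$ denotes the expectation of $X$ restricted to the event $E$. The batch is *low*, *tied* or *high* according to the sign of $\Delta$. We write $\Delta_t$ for the value of $\Delta$ at $(i_t,e_{t-1})$. We also use the continuous cutoff

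$$
\varphi_\delta(r)=\min\{1,(r/\delta-1)_+\}.
$$

It vanishes for $r\le\delta$ and increases to the indicator of $r>0$ as $\delta\downarrow0$.

## A3. Proof of Theorem 2

### A3.1. Upper Bound

Let $x_t=w_t-w^*$, $\ell_t=x_t^\top H_{i_t}x_t=2L_{i_t}(w_t)$ and $\Lambda=\max_i\|H_i\|$. Since $\|g_t\|^2\le\|H_{i_t}\|\ell_t$,

$$
\|x_{t+1}\|^2\le\|x_t\|^2-2\gamma\ell_t-2\gamma\rho\langle g_t,u_t\rangle+2\gamma^2\Lambda\ell_t+2\gamma^2\Lambda^2\rho^2 .
$$

With $Q=\frac1T\sum_{t<T}\mathbb E\ell_t$, summation gives

$$
(1-\gamma\Lambda)Q\le-\frac\rho T\sum_{t<T}\mathbb E\langle g_t,u_t\rangle+\frac{\|x_0\|^2}{2\gamma T}+\gamma\Lambda^2\rho^2 .\tag{9}
$$

In every setting, $\frac1T\sum_t\mathbb E\|H_{i_t}\|\le\beta+o(1)$. By Lemma 1 and Cauchy–Schwarz, the right side of (9) is at most

$$
\rho(2s-1)_+\sqrt{(\beta+o(1))Q}+o(1).
$$

Hence $\limsup Q\le\beta\rho^2(2s-1)_+^2$. This proves the upper bound, and it proves equality when $s\le1/2$.

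### A3.2. Lower Bound

**Lemma A2.** *In any of the three settings, let $L_i(x)=\frac12k_ix^2$ with $a=a(k)>1/2$, and let $x_0\ne0$. For every $0<\eta<2a-1$ there is $C_0$ such that, with probability tending to one,*

$$
|x_t|\ge(2a-1-\eta)\rho\qquad\text{for all }C_0/\gamma\le t\le T.
$$

*Proof.* We treat $x_0>0$, as the other case follows by reversing signs. Choose $\delta$ with $\mathbb E_\nu[k_i\varphi_\delta(-\Delta)]\ge(a-\eta/8)\bar k$, and put $z_-=2a-1-\eta/2$.

Consider a block after the first that starts at $z\ge\frac12\min(z_0,z_-)$. For large $T$, (8) shows that $u_t=-1$ whenever $\Delta_t\le-\delta$. Thus $u_t\le1-2\varphi_\delta(-\Delta_t)$ at every step. By (7) and Lemma A1, the increment of $z$ over the block is at least

$$
\gamma K\big[\bar k(2a-1-\eta/4-z)-o(1)\big].
$$

If $z\le z_-$, this is at least $\gamma K\bar k\eta/8$. Every block moves $z$ by $o(1)$. Therefore $z$ reaches or exceeds $z_-$ within $O(1/\gamma)$ steps, and afterwards stays above $z_--o(1)$. ∎

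**Lemma A3.** *In each supercritical case, there are positive vectors $k\in\mathbb R^N$ with $a(k)\to s$ as $N\to\infty$. In Settings I and II, they can be chosen so that batches $1,\dots,N-2$ are low, batch $N-1$ is tied, and batch $N$ is high.*

*Proof. Setting III.* Here $s=1$. Take $k=(1,\dots,1,2)$. Almost surely $1<\langle e,k\rangle<2$, so $a(k)=(N-1)/(N+1)$.

*Setting II.* Take $k_i=\sigma(1-1/N)$ for $i\le N-2$ and $k_{N-1}=\sigma$. Choose $k_N$ so that $\bar k=1$, which forces $k_N>1$. The signs are as claimed, and $a(k)=\sigma(1-1/N)(1-2/N)$.

*Setting I.* We use one large curvature, followed by a tail that stays just below the decaying threshold. Put $\theta=\lambda+(1-\lambda)s\le1$ and

$$
k_i=s\theta^{i-1}\quad(i\le N-2),\qquad k_N=\frac1{1-\lambda}.
$$

Define $k_{N-1}$ by the tie equation $k_{N-1}=s(Wk)_{N-1}$. The rows of $W$ are positive and sum to one, so there is a unique solution, and it lies in $(0,k_N]$. Batch $N$ is high because $k_N$ is the largest entry of a nonconstant vector.

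The numbers $M_i=(Wk)_i$ satisfy $M_{i+1}=\lambda M_i+(1-\lambda)k_i$ cyclically. Hence $1<M_1\le k_N$, and by induction

$$
M_i=\theta^{i-1}+\lambda^{i-1}(M_1-1)\qquad(1\le i\le N-1).
$$

It follows that $k_i<sM_i$ for $i\le N-2$, so these batches are low.

If $s<1$, then $k_{N-1}=sM_{N-1}\to0$, and the sum of the low entries tends to $s/(1-\theta)=\frac{s}{1-s}k_N$. Their share tends to $s$. If $s=1$, the low entries sum to $N-2$ and the other two are bounded, so the share tends to $1$. ∎

Rescale these vectors so that $\bar k=\beta$, which leaves $a(k)$ unchanged. We have $1/\gamma=o(T)$, and the time average of $k_{i_t}$ tends to $\beta$. Lemma A2 therefore gives

$$
\Phi\ge\tfrac12\beta\rho^2(2a(k)-1-\eta)^2.
$$

Letting $\eta\to0$ and $N\to\infty$ proves equality in all supercritical cases.

Finally, consider Setting III with $\sigma>1/2$, and fix a vector $k$ from the construction for Setting II. As $\lambda\to1$, we have $s\to\sigma$, and the variance of $\langle e,k\rangle$ tends to zero. Thus

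$$
\liminf_{\lambda\to1}a(k)\ge\sigma(1-1/N)(1-2/N).
$$

Apply Lemma A2 and let $N\to\infty$. Together with the upper bound, this proves the limit statement. ∎

## A4. Proof of Theorem 3

We take $h_i(p)=\exp(c(p))\,k_i(p)$, where $k$ runs around a closed loop and $c$ increases by a fixed amount on each circuit.

### A4.1. Construction of the Loop

Let $k:\mathbb R\to(0,\infty)^N$ be smooth and $1$-periodic. The quantities $\Delta,A,B,a$ now depend on $p$. If $A>0$, then $B>0$, because $\mathbb E_\nu\Delta=(1-s)\bar k\ge0$. In that case define

$$
A^\circ=\mathbb E_\nu[k_i';\Delta<0],\qquad B^\circ=\mathbb E_\nu[k_i';\Delta>0],\qquad
\Gamma=-\frac{B^2A^\circ+A^2B^\circ}{AB(A+B)} .
$$

Then $|\Gamma|\le\max_i|k_i'|/k_i$. On an interval where a fixed set of batches is almost surely low and the rest are almost surely high, we have $A^\circ=A'$ and $B^\circ=B'$. On such an interval,

$$
\Gamma=-(\log R)',\qquad R=\frac{AB}{A+B}.\tag{10}
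$$

**Lemma A4.** *In each supercritical case, there is a loop $k$ such that*

*(i) $a(k(p))>1/2$ for all $p$;*

*(ii) $\nu(\Delta=0)=0$ for $p$ outside a periodic set $Z$ with finitely many points per period;*

*(iii) $\int_0^1\Gamma\,dp>0$.*

*If $\sigma=1$, one can take $N=7$.*

*Proof.* Our loops are polygons. We traverse each side strictly monotonically, with all derivatives vanishing at the vertices, so that $k$ is smooth. The integral in (iii) does not depend on this parametrization.

*Case $\sigma=1$.* Take $k=(1,1,1,1,1,y,v)$, where $(y,v)$ follows

$$
(1,2)\to(1,1+\varepsilon)\to(1+\varepsilon,1+\varepsilon)\to(2,2)\to(1,2).
$$

Almost surely $1<\langle e,k\rangle<v$. Entries equal to $1$ are therefore low, and entries equal to $v$ are high. In particular $a\ge5/9$, which proves (i).

Only batch 6 can tie, and only on the second and fourth sides. In Settings I and II, its value of $\Delta$ is strictly increasing in $y$, so each of these sides has at most one tie.

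In Setting III there are no ties, because $X=\langle e,k\rangle$ has no atoms. To see this, suppose otherwise, and let $\xi$ be the largest of the finitely many atoms of maximal mass. The identity

$$
\mathbb P(X=\xi)=\frac1N\sum_i\mathbb P\Big(X=\frac{\xi-(1-\lambda)k_i}{\lambda}\Big)
$$

forces $(\xi-1+\lambda)/\lambda$ to have maximal mass too. This point exceeds $\xi$ because $\xi>1$, a contradiction. This proves (ii).

We now integrate $\Gamma$ along the four sides.

1. On the first side, $7R=6v/(6+v)$. By (10), it contributes $\log(7/4)+O(\varepsilon)$.
2. The second side contributes $O(\varepsilon)$, by the bound on $|\Gamma|$.
3. On the third side, $7R=10v/(5+2v)$. It contributes $-\log(14/9)+O(\varepsilon)$.
4. On the fourth side, all $k_i'\le0$, so $\Gamma\ge0$.

The total is at least $\log(9/8)-O(\varepsilon)$, which is positive for small $\varepsilon$.

*Case $\sigma<1$.* We are in Setting I or II. Take a vector $k^0$ from Lemma A3 with $N\ge4$ and $a(k^0)>1/2$, and let $j=N-1$ be its tied batch. Choose $v\in\mathbb R^N$ supported on $\{1,2,N\}$ with

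$$
v_N=-1,\qquad v_1+v_2=1,\qquad (Wv)_j=0.
$$

In Setting II, the last equation follows from the others. In Setting I, the system is solvable because $W_{j1}\ne W_{j2}$. Let $k=k^0+\xi v+y\mathbf 1_j$, where $(\xi,y)$ follows

$$
(0,-\varepsilon)\to(\xi_1,-\varepsilon)\to(\xi_1,\varepsilon)\to(0,\varepsilon)\to(0,-\varepsilon).
$$

For small $\xi_1,\varepsilon>0$, all entries are positive, all batches other than $j$ keep their status, and (i) holds. Batch $j$ has $\Delta=(1-sW_{jj})y$. It is low for $y<0$ and high for $y>0$, which gives (ii).

Fix $\xi_1$ and let $\varepsilon\to0$. The two short sides contribute $O(\varepsilon)$. On each long side, $\bar k$ is constant and $R=\bar k\,a(1-a)$. Let $a_0<a_1$ be the shares of batches $1,\dots,N-2$ at $(\xi,y)=(0,0)$ and $(\xi_1,0)$. Let $J>0$ be the share of batch $j$, which is the same at both points. With $\psi(a)=-\log(a(1-a))$, Eqn. (10) gives

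$$
\int_0^1\Gamma\,dp\ \longrightarrow\ [\psi(a_1+J)-\psi(a_0+J)]-[\psi(a_1)-\psi(a_0)].
$$

This is positive because $\psi$ is strictly convex. ∎

### A4.2. Construction of the Valley

By dominated convergence, $A$, $B$ and $\Gamma$ are continuous off $Z$. Put $M=1+\max_{i,p}|k_i'|/k_i$.

Choose a closed periodic neighborhood $U$ of $Z$, and a continuous periodic function $0\le\omega\le1$ equal to $1$ on $U$. We take $U$ empty if $Z$ is empty. The function $\widetilde\Gamma=(1-\omega)\Gamma-\omega M$ is continuous and at most $\Gamma$. If $U$ and the support of $\omega$ are small enough, its integral over a period is positive.

Approximating $\widetilde\Gamma$ uniformly from below by a trigonometric polynomial gives a smooth periodic function $c'$ and $\varepsilon_1>0$ with

$$
\int_0^1c'\,dp>0,\qquad c'\le-M\ \text{ on }U,\qquad c'\le\Gamma-\varepsilon_1\ \text{ off }Z.\tag{11}
$$

Set $c(p)=\int_0^pc'$ and $h_i=\exp(c)k_i$. Then $S(p+1)=\exp(c(1))S(p)$. Thus $S\to\infty$ as $p\to\infty$, and $S\to0$ as $p\to-\infty$. By periodicity, $|h_i'|$ and $|h_i''|$ are at most a constant times $h_i$.

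### A4.3. F-SAM Climbs the Valley

**Uniform margins.** As $\delta\downarrow0$, the continuous periodic functions $\mathbb E_\nu[k_i\varphi_\delta(-\Delta)]/\bar k$ and $\mathbb E_\nu[k_i\varphi_\delta(\Delta)]$ increase pointwise to $a>1/2$ and $B>0$. By compactness, there is $\varepsilon_0>0$ such that, for all $p$ and all small $\delta$,

$$
\mathbb E_\nu[k_i\varphi_\delta(-\Delta)]\ge(\tfrac12+\varepsilon_0)\bar k,\qquad \mathbb E_\nu[k_i\varphi_\delta(\Delta)]\ge\varepsilon_0 .\tag{12}
$$

Fix a smooth periodic function $0\le\chi\le1$ that equals $1$ off $U$ and vanishes near $Z$. By Lemma A4(ii) and Dini's theorem,

$$
\mathbb E_\nu[1-\varphi_\delta(|\Delta|)]\to0\quad\text{uniformly on }\operatorname{supp}\chi\text{ as }\delta\to0.\tag{13}
$$

From now on, $\delta=\sqrt\rho$.

**Block increments.** Fix an arbitrary level $P>0$, and put $z_{\min}=\frac12\min(z_0,\varepsilon_0)$. Stop the process when $p_t\notin(-1,P)$ or $z_t\le z_{\min}$. Until then, $z_t\le1$ and (8) applies.

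We write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $\epsilon(\rho)+o(1)$. Here $\epsilon(\rho)\to0$ as $\rho\to0$, and by periodicity it can be chosen independently of $P$ and $z_0$. The term $o(1)$ vanishes as $T\to\infty$ with $\rho,P,z_0$ fixed.

Consider a block after the first, starting at $(z,p)$. Write its increments in $z$ and $p$ as $\gamma K\exp(c(p))F_z$ and $\gamma K\rho^2\exp(c(p))F_p$. By (7),

$$
F_z\approx-\operatorname{avg}\big[k_{i_t}(z+u_t^x)\big],\qquad
F_p\approx-\tfrac12\operatorname{avg}\big[(c'k_{i_t}+k_{i_t}')(z+u_t^x)^2\big],
$$

where $k$, $k'$ and $c'$ are evaluated at $p$. For small $\rho$ and large $T$, both $|F_z|$ and $|F_p|$ are at most a constant $C_F$ that depends only on the valley.

In (8), we have $D_t=\exp(c)\Delta_t$ and $|D_t'|=O(\exp(c))$. Hence

$$
u_t^x\approx\operatorname{sign}\Delta_t\qquad\text{whenever }|\Delta_t|\ge\sqrt\rho.
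$$

Combining this with Lemma A1 gives three estimates.

First, $-u_t^x\gtrsim2\varphi_\delta(-\Delta_t)-1$ at every step, so (12) yields $F_z\gtrsim\bar k(2\varepsilon_0-z)$. For small $\rho$ and large $T$, every such block with $z\le\varepsilon_0$ increases $z$. Since each block moves $z$ by $o(1)$, it never reaches $z_{\min}$.

Second, on $U$ we have $c'k_i+k_i'\le-k_i$ for every $i$. Keeping only the contribution of the high steps and using (12) gives

$$
F_p\gtrsim\varepsilon_0/2\qquad(p\in U).\tag{14}
$$

Third, on $\operatorname{supp}\chi$ we have $A+B=\bar k$, and near-ties are negligible by (13). With $z^*=(A-B)/(A+B)\in(0,1)$, we obtain

$$
F_z\approx-\bar k(z-z^*),\tag{15}
$$

$$
F_p\approx\Psi(z,p):=-\tfrac12\big[(c'A+A^\circ)(z-1)^2+(c'B+B^\circ)(z+1)^2\big].
$$

Substituting $z^*-1=-2B/(A+B)$ and $z^*+1=2A/(A+B)$ gives

$$
\Psi(z^*,p)=2R\,(\Gamma-c').
$$

By (11) and (12), this is bounded below by a positive constant. Also, $\Psi$ is uniformly Lipschitz in $z\in[0,1]$. By Young's inequality, there are constants $0<c_1\le\varepsilon_0/2$ and $C_1>0$ such that

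$$
F_p\gtrsim c_1-C_1(z-z^*)^2\qquad(p\in\operatorname{supp}\chi).\tag{16}
$$

**A monotone quantity.** The variable $z$ needs time to follow a jump of $z^*$, and $p$ may decrease meanwhile. We compensate for this with a correction of order $\rho^2$.

Choose $C_2$ with $2C_2\min_p\bar k\ge C_1$. Choose a smooth periodic function $\zeta$ with $2C_2C_F|\zeta-z^*|\le c_1/4$ on $\operatorname{supp}\chi$, which is possible because $z^*$ is continuous there. Define

$$
V(z,p)=p-\rho^2C_2\,\chi(p)\,(z-\zeta(p))^2 .
$$

We have $\partial_pV=1+O(\rho^2)$, and the Taylor remainder over a block is $O((\gamma K)^2)$. Using (15), the increment of $V$ divided by $\gamma K\rho^2\exp(c(p))$ is

$$
\approx F_p-2C_2\chi\,(z-\zeta)F_z\ \gtrsim\ F_p+C_1\chi\,(z-z^*)^2-\frac{c_1}4\ \gtrsim\ \frac{3c_1}4 .
$$

The last step uses (14) on $U$. Off $U$, it uses (16) and $\chi=1$.

Choose $\rho_0$, independently of $P$ and $z_0$, so that for $\rho\le\rho_0$ the preceding estimates apply, the accumulated error $\epsilon(\rho)$ is at most $c_1/8$, and $|V-p|\le1/4$. For large $T$, every block after the first then increases $V$ by at least

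$$
\tfrac12c_1\gamma K\rho^2\exp(c(p)).
$$

Thus $p_t$ never reaches $-1$, and it reaches $P$ within $O(1/\gamma)=o(T)$ steps. At that time,

$$
S(p_t)=S(P)+o(1),\qquad L(w_t)\ge\tfrac12\rho^2z_{\min}^2S(p_t).
$$

Since $P$ is arbitrary and $S(P)\to\infty$, part (a) follows.

### A4.4. SAM Does Not Climb

Stop SAM if $S(p_t)>2S(0)$. Until then, $p_t$ lies in a fixed left half-line, where all $h_i$ and their first two derivatives are bounded. Let $H$ bound $\tilde h_t=h_{i_t}(p_t+\rho u_t^p)$ there. For small $\gamma$, we have $|z_t|\le1$. With the convention $\operatorname{sign}0=1$,

$$
u_t=\operatorname{sign}(z_t)\operatorname{norm}\big(h_{i_t}(p_t),\ \tfrac12\rho z_th_{i_t}'(p_t)\big).
$$

For small $\rho$, this gives $\operatorname{sign}(z_t)u_t^x\in[\frac12,1]$. By (7), each step moves $z_t$ in the direction $-\operatorname{sign}(z_t)$ by between $\gamma\tilde h_t/2$ and $2\gamma\tilde h_t$.

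While $|z_t|>2\gamma H$, the value $|z_t|$ decreases by at least $\gamma\tilde h_t/2$ per step, and $p_t$ moves by $O(\rho^2\gamma\tilde h_t)$. The total movement of $p$ in this phase is therefore $O(\rho^2)$. After decreasing $\rho_0$ if necessary, the phase ends within $O(1/\gamma)$ steps, with $S\le1.5\,S(0)$ throughout.

Afterwards, $|z_t|\le2\gamma H$ at every step. Hence $u_t=(\pm1,0)+O(\gamma)$, and

$$
p_{t+1}=p_t-\tfrac12\gamma\rho^2h_{i_t}'(p_t)+O(\gamma^2).
$$

By Lemma A1 applied to the index frequencies, a block in this phase changes $S$ by $-\frac12\gamma K\rho^2\big(S'(p)^2+o(1)\big)$.

By Sard's theorem, $S$ has a regular value $\ell\in(1.6\,S(0),1.9\,S(0))$. For small $\eta>0$, the set $\{p:|S(p)-\ell|\le\eta\}$ is compact and contains no zero of $S'$. For large $T$, every block starting in this set decreases $S$. Since $S$ changes by $o(1)$ within any block, it never exceeds $\ell$. The process is therefore never stopped, and

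$$
L(w_T)\le S(0)\rho^2(2\gamma H)^2=O(1/T).
$$

This proves part (b). ∎

## A5. Proof of Proposition 1

Since $\|u_t\|=1$, we have $\|q_t\|^2-\|q_{t-1}\|^2=2\alpha\langle q_{t-1},u_t\rangle+\alpha^2$. Therefore

$$
\sum_{t<T}\langle g_t,u_t\rangle=\sum_{t<T}\|g_t-q_{t-1}\|+\frac{\|q_{T-1}\|^2}{2\alpha}-\frac{\alpha T}2\ge-\frac{\alpha T}2 .
$$

Inequality (9) holds for any unit perturbations. It now gives $(1-\gamma\Lambda)Q\le\rho\alpha/2+o(1)$, so $\Phi=0$.

For the second claim, $q_t$ lies either on the segment from $q_{t-1}$ to $g_t$ or within distance $\alpha$ of $g_t$. By induction, $\|q_t\|\le G+\alpha$. Summation by parts gives

$$
\alpha\sum_{t<T}\langle\nabla L(w_t),u_t\rangle=\langle\nabla L(w_{T-1}),q_{T-1}\rangle-\sum_{t<T-1}\langle\nabla L(w_{t+1})-\nabla L(w_t),q_t\rangle .
$$

Each gradient difference has norm at most $\beta\gamma G$. The right side is thus at most $G(G+\alpha)(1+\beta\gamma T)$ in absolute value. Dividing by $\alpha T$ completes the proof. ∎
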